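# Minimax Weight and Q-Function Learning for Online Exploration without Mixture Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning in MDPs with coverability $C$, when the function class contains density ratios of individual policies but not of their mixtures. The best known sample complexity is $\tilde O(C^2/\epsilon^4)$, and it also requires a realizable value class. Amortila et al. (2024a), who proved it, asked whether $1/\epsilon^2$ is attainable. Ignoring horizon and logarithmic factors, we show:

(1) Pairwise ratios alone, with no value class, suffice to evaluate every policy in a class from $\tilde O(C^2/\epsilon^3)$ episodes.

(2) With a class containing $Q^\star$, the optimal rate $\tilde O(C/\epsilon^2)$ is attained as soon as the ratios share a reference measure. So the answer to the question is yes whenever the uniformly random policy is among those whose ratios are realized.

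(3) The rate in (1) is optimal in both $C$ and $\epsilon$, for evaluation and for proper learning.

## 1 Introduction

Uehara, Huang and Jiang (2020) showed that importance weights and value functions can serve as discriminators for each other. In minimax weight learning (MWL), value functions test whether a weight satisfies the flow equations. In minimax Q-function learning (MQL), weights test whether a value function has zero average Bellman error. Neither method needs Bellman completeness, and an incorrect discriminator cannot invalidate the correct solution.

That work evaluates one policy from a fixed dataset. In online exploration, the data come from a growing mixture of policies. A class $\mathcal W$ that contains the ratio between any two policies describes the ratio to a mixture of $k$ policies with $k\log|\mathcal W|$ bits. This is why the algorithm of Amortila et al. (2024a) slows from $1/\epsilon^2$ to $1/\epsilon^4$ when mixture ratios are not assumed realizable.

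We reduce this cost by changing the discriminators.

- (Section 4) We run MWL with weights and discriminators that are decision lists over $\mathcal W$, penalized by their average depth. This removes the value class and lowers the exponent from 4 to 3.
- (Section 5) We run MQL with a discriminator whose expensive part is shared by all candidate Q-functions. Its description length is then paid for once, and the exponent drops to 2.
- (Section 6) A construction based on Reed–Solomon codes shows that the exponent 3 is optimal when only pairwise ratios are available.

One case is not fully resolved. With a value class and pairwise ratios that have no common reference, we show only that the exponent lies in $[2,3]$.

## 2 Preliminaries

Consider an MDP with horizon $H$, countable disjoint state layers, finitely many actions, and nonnegative rewards whose total is at most 1. We write $x=(s,a)$ for a state-action pair. A Markov policy $\pi$ has return $J(\pi)$ and occupancy $d^\pi_h(x)$ at layer $h$. The learner is given a finite policy class $\Pi$ and interacts only through complete episodes.

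**Assumption 1 (Coverability).** For a known $C$ and every $h$, $\sum_x\max_{\pi\in\Pi}d_h^\pi(x)\le C$.

**Weight classes.** Let $\mathcal W$ be a finite class of functions of $x$ with values in $[0,\infty]$. We consider two conditions, neither of which involves mixtures. The learner is not told which function belongs to which policy.

**Assumption 2 (Pairwise ratios).** For all $\pi,\pi'\in\Pi$ and $h$, some $w\in\mathcal W$ equals $d^\pi_h/d^{\pi'}_h$ wherever $d_h^\pi+d_h^{\pi'}>0$.

**Assumption 3 (Common reference).** There are measures $\mu_h$ such that, for all $\pi\in\Pi$ and $h$, we have $d^\pi_h=v\mu_h$ for some finite-valued $v\in\mathcal W$.

The measure $\mu_h$ is unknown and need not be samplable, and $v$ need not be bounded. Assumption 3 implies Assumption 2 for the class of quotients, which has size at most $|\mathcal W|^2$. Conversely, if Assumption 2 holds for $\Pi$ together with the uniform policy, then Assumption 3 holds with $\mu_h$ the occupancy of that policy (after replacing infinite values by 0).

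**Example 1 (Latent dynamics).** Suppose states are emitted from latent states, which an unknown decoder $\phi\in\Phi$ recovers. Suppose a class $\mathcal P$ contains the latent state occupancies of the policies in $\Pi$. Then Assumption 3 holds for $\mathcal W=\{p(\phi(s))\pi(a|s)\}$, with $\mu_h$ the emission probability. The size of $\mathcal W$ is at most $|\mathcal P||\Phi||\Pi|$.

Throughout, $c_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides polylogarithmic factors in $C$, $H$, $1/\epsilon$ and the displayed logarithms.

## 3 Overview of Exploration Methods under Coverability

| Method | Ratios realized | Value class | Episodes |
|---|---|---|---|
| Xie et al. (2023) | none | Bellman complete | $C/\epsilon^2$ |
| GLOW (Amortila et al., 2024a) | to all mixtures | contains $Q^\star$ | $C/\epsilon^2$ |
| GLOW | pairwise | contains $Q^\star$ | $C^2/\epsilon^4$ |
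| EWL (Section 4) | pairwise | **none** | $C^2/\epsilon^3$ |
| EQE (Section 5) | common reference | contains $Q^\star$ | $C/\epsilon^2$ |

*Table 1: Sample complexities, omitting horizon and logarithmic factors. Under Assumption 3, the earlier guarantee is still $C^2/\epsilon^4$.*

**Value and policy classes.** Xie et al. (2023) introduced coverability and proved it sufficient under Bellman completeness. With only a policy class, it is insufficient for proper learners, even with a simulator (Krishnamurthy et al., 2025).

**Weight classes, online.** GLOW is the closest earlier work. It tests optimistic value functions against clipped weights. Huang et al. (2023) explore with density features in low-rank MDPs. Amortila et al. (2024b) use weight classes under the stronger condition of pushforward coverability.

**Weight classes, offline.** Van der Laan and Kallus (2026) show, through a contraction in KL divergence, that a realizable ratio is enough to evaluate a policy from data that cover it. In Section 4 the learner must find such data, certify coverage for every policy, and handle a ratio that lies outside $\mathcal W$.

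## 4 Exploratory Weight Learning (EWL)

This section uses Assumptions 1 and 2. By prepending a dummy layer, we may take the initial state $s_1$ to be fixed.

**Derivation.** Suppose we have run policies $\pi_1,\dots,\pi_k$, called *anchors*, for $m$ episodes each. To estimate $d_h^\pi$, we assign each $x$ to one anchor that visits it often enough, and we reweight that anchor's data.

A *list* is a sequence $\sigma=((i_1,w_1),\dots,(i_k,w_k))\in([k]\times\mathcal W)^k$. The *depth* $t_\sigma(x)$ is the first $t$ with $w_t(x)\le2$, or $k+1$ if there is none. At layer $h$, the list defines the measure
$$\nu_\sigma(x)=w_t(x)\,d_h^{\pi_{i_t}}(x),\qquad t=t_\sigma(x),$$
with $\nu_\sigma(x)=0$ at depth $k+1$.

Fix a target $\pi$, and let $x'=(s',a')$ with $a'\sim\pi(s')$. Put
$$\nu_\sigma[\varphi]=\sum_x\nu_\sigma(x)\,\mathbb E[\varphi(x,r,x')\mid x].$$
The empirical version $\hat\nu_\sigma[\varphi]$ is a sum over all observed layer-$h$ transitions, with $a'$ integrated out. A transition from anchor $i$ gets weight $w_t(x)/m$ if $t=t_\sigma(x)\le k$ and $i_t=i$, and weight 0 otherwise.

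The discriminators are also built from $\mathcal W$. Let $\mathcal G(\sigma)$ consist of the indicators of the sets
$$\{x:\ t=t_\sigma(x)\le k,\ \ w_t(x)>w'_t(x)\},\qquad w'\in\mathcal W^k,$$
and of their complements. For lists $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_H)$, the MWL loss is
$$L_h(\boldsymbol\sigma,g)=\nu_{\sigma_h}[g(x)]-\nu_{\sigma_{h-1}}[g(x')].$$
For $h=1$, the second term is $\mathbb E_{a\sim\pi(s_1)}g(s_1,a)$. Let $\hat L_h$ be the empirical loss.

A list has $k$ entries, but a typical point may need only the first few. We therefore penalize the depths
$$R_h=\max\{t_{\sigma_h}(x),t_{\sigma_{h+1}}(x')\}\quad(h<H),\qquad R_H=t_{\sigma_H}(x).$$
With $K$ the total number of anchors, define
$$U_k(\pi)=\min_{\boldsymbol\sigma}\sum_{h=1}^H\Big(\max_{g\in\mathcal G(\sigma_h)}|\hat L_h(\boldsymbol\sigma,g)|+\frac{2\,\hat\nu_{\sigma_h}[R_h]}{K+1}\Big).\tag{1}$$

The value of (1) is an observable error bound. Write $\|\nu\|=\sup_{0\le g\le1}|\sum_x\nu(x)g(x)|$ and
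$$\eta=\frac{c_0K\log(2K)\log(2KH|\Pi||\mathcal W|/\delta)}{m}.$$

**Lemma 1.** With probability at least $1-\delta$, for all $k\le K$, $\pi\in\Pi$ and $h$, the minimizer of (1) satisfies
$$\|\nu_{\sigma_h}-d_h^\pi\|\le U_k(\pi)+2H\eta.$$

EWL starts from any $\pi_1\in\Pi$. For $k=1,\dots,K$, it runs $\pi_k$ for $m$ episodes and sets $\pi_{k+1}\in\arg\max_\pi U_k(\pi)$. It then selects the $k$ that minimizes $U_k(\pi_{k+1})$. For each $\pi$, it reports $\hat J(\pi)=\sum_h\hat\nu_{\sigma_h}[r]$, using the minimizer of (1) at that $k$.

**Theorem 2.** Under Assumptions 1 and 2, there are choices of $K$ and $m$ for which EWL uses
$$\tilde O\big(H^6C^2\log(|\Pi||\mathcal W|/\delta)/\epsilon^3\big)$$
episodes and, with probability at least $1-\delta$, satisfies $\max_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le\epsilon$.

All proofs are in the appendices. We note two consequences.

1. The maximizer of $\hat J$ is within $2\epsilon$ of the best policy in $\Pi$, whether or not $\Pi$ contains an optimal policy.
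2. In the setting of GLOW, $\Pi$ contains the greedy policy of $Q^\star$. The theorem therefore improves $1/\epsilon^4$ to $1/\epsilon^3$ with no added assumption, at the price of a higher power of $H$.

### 4.1 Connections to related work

The sets in $\mathcal G(\sigma)$ are the comparison sets of minimum-distance estimation (Yatracos, 1985). They take the place of the value functions in MWL. The bound on cumulative uncertainty is a variant of the coverability potential argument of Xie et al. (2023). The gain in the exponent comes from the depth penalty: for a typical selected policy, a random ordering of the earlier anchors has average depth $\tilde O(C)$, although $K$ is of order $C/\epsilon$.

## 5 Exploratory Q-Function Elimination (EQE)

We now let weights act as discriminators for value functions.

**Setup.** Let $\mathcal Q$ be a finite class of $[0,1]$-valued functions that contains $Q^\star$. Let $\Pi$ consist of their greedy policies $\pi_q$, and suppose Assumptions 1 and 3 hold. Define
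$$V_q=\mathbb E\max_aq(s_1,a),\qquad \Delta_q=q(x)-r-\max_{a'}q(s',a'),$$
where $q=0$ after layer $H$. Then $|\Delta_q|\le2$ and $\mathbb E[\Delta_{Q^\star}\mid x]=0$. Telescoping gives
$$V_q-J(\pi_q)=\sum_h\mathbb E_{x\sim d_h^{\pi_q}}[\Delta_q].\tag{2}$$

**Loss Function.** A weight from $k$ anchors to $\pi_q$ is described by the $k$ anchor densities and the density of $\pi_q$. Only the last of these depends on $q$. We choose the shared part to refute as many candidates as possible, and we check the refutations on held-out data. The shared part need not be identified.

Fix $\epsilon\in(0,1)$. Let $B$ be the least integer with $2^B\ge400HC/\epsilon$, and let $\delta'\le1/(20HB)$. Set
$$\iota=\log\frac{|\mathcal Q||\mathcal W|}{\delta'},\qquad \Lambda=c_0\log\frac{2CH\iota}{\epsilon},\qquad \beta=\frac1{8HB},$$
$$D=\frac{6\Lambda}\beta,\qquad \lambda=\frac{\epsilon}{800HBC},\qquad \gamma=\frac{16D\iota}{\lambda}.$$
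Let $M$ be the least multiple of $2^B$ that is at least $400HB\gamma/\epsilon$. Then $M=\tilde O(H^3C\iota/\epsilon^2)$ and $\Lambda\ge2\log(40MHB)$.

A *round* starts from a nonempty candidate set $\mathcal U\subseteq\mathcal Q$. Draw $2^B-1$ candidates independently and uniformly from $\mathcal U$, and use their greedy policies $\pi_i$ as anchors. For $k=1,2,4,\dots,2^{B-1}$, *block $k$* consists of the anchors with $k\le i<2k$. Run each of them for $M/k$ training episodes and $M/k$ validation episodes.

Fix a layer $h$ and a block $k$, which together give $2M$ transitions. Take $u\in\mathcal W^{2k-1}$ and $v\in\mathcal W$. A transition from anchor $i$ gets weight
$$\omega=\frac{v(x)}{u_i(x)}\,\mathbf 1\{i\text{ is the first index with }u_i(x)\ge v(x)\}\in[0,1],$$
where undefined quotients are 0. For a triple $(u,v,q)$, define
$$T=\sum_{\rm training}\omega\Delta_q,\qquad T'=\sum_{\rm validation}\omega\Delta_q,\qquad A=\sum_{\rm both}\omega,\qquad \tau=\lambda kA+\frac\gamma k.$$

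Choose a shared $u$, a set $I\subseteq\mathcal U$, and functions $(v_q)_{q\in I}$ to maximize $|I|$ subject to two constraints:

- **(a)** For every $q\in I$, the triple $(u,v_q,q)$ has $T\ge2\tau$.
- **(b)** Each of the $2M$ transitions has positive weight for at most $\Lambda|\mathcal U|/k$ members of $I$.

Ties are broken by a fixed ordering. Mark each $q\in I$ whose triple has $T'\ge\tau$. After doing this for every $(h,k)$, remove all marked candidates.

**Lemma 3.** A round uses $2MB$ episodes and has the following properties.

1. It removes $Q^\star$ with probability at most $HB\delta'$.
2. If at least half of the candidates satisfy $V_q-J(\pi_q)\ge\epsilon$, then with probability at least $1/2$ it removes at least $\beta|\mathcal U|$ candidates.

EQE repeats these rounds inside a binary search for the optimal return $J^\star$, as specified in Appendix B.

**Theorem 4.** Suppose $Q^\star\in\mathcal Q$ and Assumptions 1 and 3 hold. With probability at least $1-\delta$, EQE returns an $\epsilon$-optimal policy using
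$$\tilde O\big(H^4C\log^2(|\mathcal Q||\mathcal W|/\delta)/\epsilon^2\big)$$
episodes.

The dependence on $C$ and $\epsilon$ is optimal. The usual hard family of $C$-armed bandits (Auer et al., 2002) satisfies these assumptions with classes of size $C$ and requires $\Omega(C/\epsilon^2)$ samples.

### 5.1 Connections to related work

Identity (2) and elimination by average Bellman error are due to Jiang et al. (2017). Xie and Jiang (2020) extended the MQL loss to $Q^\star$. Our proof also uses symmetrization (Vapnik and Chervonenkis, 1971) and Maurey's sampling argument.

The new element is the joint choice of discriminators under constraint (b). That constraint forces most candidates to be tested on different transitions. To overfit a $\beta$ fraction of them, the discriminator must then fit about $k/D$ independent sources of noise, which offsets its $O(k\log|\mathcal W|)$ free bits.

## 6 Statistical Optimality with Weights Alone

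Call a learner *proper* if it outputs a policy in $\Pi$ or a distribution over $\Pi$. It may collect data with arbitrary history-dependent policies.

**Theorem 5.** There are constants $c_1,\epsilon_0>0$ such that the following holds for all $C\ge2$ and $\epsilon\le\epsilon_0$. There are classes $\Pi,\mathcal W$ and a family of two-action MDPs satisfying Assumptions 1 and 2, with
$$H+\log|\Pi|+\log|\mathcal W|=O(\log^2(C/\epsilon)).$$
Every proper learner that uses at most $c_1C^2/\epsilon^3$ episodes fails to be $\epsilon$-optimal within $\Pi$, with probability at least $3/4$, on some member of the family. The same holds for estimating all the returns $J(\pi)$ to accuracy $\epsilon$.

In the construction, each policy's occupancy depends on order $C/\epsilon$ hidden bits per layer. Two policies that have diverged meet at only logarithmically many states of a layer. Their ratio is therefore cheap to describe, although neither occupancy is.

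## 7 Discussions

**What remains open.** Amortila et al. (2024a) assume pairwise ratios only among greedy policies. Theorem 4 answers their question once ratios to the uniform policy are included. Without that addition, Theorem 2 and the bandit bound leave the exponent between 2 and 3. The same gap remains under Assumption 3 with no value class. Theorem 5 does not cover improper learners.

**Horizon and computation.** We have not optimized the powers of $H$ or the squared logarithm in Theorem 4. Both algorithms use exhaustive search, so the guarantees are statistical.

## Appendix A. Proofs of Section 4 (EWL)

Write $\kappa=1/(K+1)$, $\nu_h=\nu_{\sigma_h}$ and $\hat\nu_h=\hat\nu_{\sigma_h}$.

**Lemma 6.** Let $\hat S$ be a finite sum of adapted random variables in $[0,b]$, and let $S$ be the sum of their conditional means. For $t\in(0,1]$ and $y>0$, with probability at least $1-2e^{-y}$,
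$$|\hat S-S|\le t\min\{S,\hat S\}+2by/t.$$

*Proof.* Rescale so that $b=1$. By convexity and iterated conditioning, $\exp(u\hat S-(e^u-1)S)$ has mean at most 1 for every real $u$. Apply Markov's inequality with $u=\pm\log(1+t)$, and use $t/(1+t)\le\log(1+t)\le t$. This gives $\hat S\le(1+t)S+2y/t$ and $S\le(1+t)\hat S+2y/t$. ∎

**Lemma 7.** With probability at least $1-\delta$, the following hold for all $k,h,\pi,\boldsymbol\sigma$. For every $\varphi\in\{1,r,g(x),g'(x')\}$ with $g\in\mathcal G(\sigma_h)$ and $g'\in\mathcal G(\sigma_{h+1})$,
$$|\hat\nu_h[\varphi]-\nu_h[\varphi]|\le\kappa\min\{\nu_h[R_h],\hat\nu_h[R_h]\}+\eta.\tag{3}$$
Moreover,
$$\kappa\hat\nu_h[R_h]\le4\kappa\nu_h[R_h]+2\eta.\tag{4}$$

*Proof.* For each $j\ge0$ with $2^j\le k+1$, let $\varphi_j=\varphi\,\mathbf 1\{2^j\le R_h<2^{j+1}\}$.

Fix $k,h,\pi,j$ and the type of $\varphi$. The summands of $\hat\nu_h[\varphi_j]$ depend only on the first $\min\{k,2^{j+1}\}$ entries of $\sigma_h$, of $\sigma_{h+1}$, and of the tuple $w'$ that defines the discriminator. There are thus at most $2(K|\mathcal W|)^{6\cdot2^j}$ choices.

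For each choice, the summands lie in $[0,2/m]$. Each anchor is chosen before its episodes are drawn, so their conditional means sum to $\nu_h[\varphi_j]$.

Apply Lemma 6 with $t=\kappa2^j\le1$ and with $y$ a large constant times $2^j\log(2KH|\Pi||\mathcal W|/\delta)$. A union bound gives, simultaneously for all choices,
$$|\hat\nu_h[\varphi_j]-\nu_h[\varphi_j]|\le\kappa2^j\min\{\nu_h[\varphi_j],\hat\nu_h[\varphi_j]\}+\frac{\eta}{1+\log_2(K+1)}.$$
Summing over $j$ and using $\sum_j2^j\varphi_j\le R_h$ proves (3).

For $\varphi=1$, the same display bounds $\hat\nu_h[\varphi_j]$ by $2\nu_h[\varphi_j]$ plus the last term. Multiplying by $\kappa2^{j+1}\le2$ and summing proves (4). ∎

For the rest of this appendix we work on the event of Lemma 7.

**Proof of Lemma 1.** For the list $\sigma_h$, let $w'_t$ realize $d_h^\pi/d_h^{\pi_{i_t}}$, and let $E$ be the corresponding discriminator set. We claim that $\nu_h\ge d_h^\pi$ on $E$ and $\nu_h\le d_h^\pi$ off $E$. Put $t=t_{\sigma_h}(x)$ and consider four cases.

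- If $t=k+1$, then $x\notin E$ and $\nu_h(x)=0$.
- If anchor $i_t$ has positive occupancy at $x$, then $\nu_h(x)-d_h^\pi(x)=(w_t(x)-w'_t(x))\,d_h^{\pi_{i_t}}(x)$.
- If that occupancy is zero and $d_h^\pi(x)>0$, then $w'_t(x)=\infty$. So $x\notin E$ and $\nu_h(x)=0$.
- Otherwise $\nu_h(x)=d_h^\pi(x)=0$.

Hence some $g\in\mathcal G(\sigma_h)$ attains the norm $\|\nu_h-d_h^\pi\|$. The true occupancies satisfy the flow equation, and $0\le\mathbb E[g(x')\mid x]\le1$. Therefore
$$\|\nu_h-d_h^\pi\|\le\max_{g\in\mathcal G(\sigma_h)}|L_h(\boldsymbol\sigma,g)|+\|\nu_{h-1}-d_{h-1}^\pi\|,$$
where the last term is absent for $h=1$. By (3),
$$\sum_h\max_g|L_h|\le\sum_h\max_g|\hat L_h|+2\kappa\sum_h\hat\nu_h[R_h]+2H\eta=U_k(\pi)+2H\eta.\qquad∎$$

**Lemma 8.** We have
$$\min_{k\le K}U_k(\pi_{k+1})\le\frac{44HC(1+\log(K+1))}{K}+6H\eta.$$

*Proof.* Define
$$n_{k,h}(x)=\#\{i\le k:\ 2d_h^{\pi_i}(x)\ge d_h^{\pi_{k+1}}(x)\},\qquad e_{k,h}=\sum_x\frac{d_h^{\pi_{k+1}}(x)}{n_{k,h}(x)+1}.$$

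Fix $k$ and put $\pi=\pi_{k+1}$. Form a list by ordering the anchors uniformly at random and pairing anchor $i$ with a function that realizes $d_h^\pi/d_h^{\pi_i}$. At a point with $d_h^\pi(x)>0$, the expected depth is $(k+1)/(n_{k,h}(x)+1)$. So for each layer, some ordering satisfies $\kappa\,\mathbb E_{d_h^\pi}[t_{\sigma_h}]\le e_{k,h}$. Use these orderings.

For these lists, $\nu_h=d_h^\pi\mathbf 1\{n_{k,h}>0\}$. Thus $\nu_h\le d_h^\pi$, and the missing mass is at most $e_{k,h}$. Writing $e_k=\sum_he_{k,h}$, we get
$$\sum_h\max_g|L_h|\le2e_k,\qquad \kappa\sum_h\nu_h[R_h]\le2e_k.$$
By (3), the empirical losses sum to at most $6e_k+2H\eta$. By (4), the penalty is at most $16e_k+4H\eta$. Hence $U_k(\pi_{k+1})\le22e_k+6H\eta$.

It remains to bound $\sum_ke_k$. Fix $h$ and $x$, and let $\bar d=\max_{\pi\in\Pi} d_h^\pi(x)$. Group the indices $k$ according to which interval $(\bar d2^{-l-1},\bar d2^{-l}]$ contains $d_h^{\pi_{k+1}}(x)$. The $t$-th member of a group has $n_{k,h}(x)\ge t-1$. So $x$ contributes at most $2\bar d(1+\log(K+1))$ to $\sum_ke_{k,h}$.

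Assumption 1 now gives $\sum_ke_k\le2HC(1+\log(K+1))$. Averaging over $k$ finishes the proof. ∎

**Proof of Theorem 2.** Let $U$ be the minimum in Lemma 8. At the selected $k$, every $\pi$ has $U_k(\pi)\le U$. Lemma 1 and (3) with $\varphi=r$ give
$$|\hat J(\pi)-J(\pi)|\le H(U+2H\eta)+\frac U2+H\eta\le\frac{88H^2C(1+\log(K+1))}K+15H^2\eta.$$
Choosing $K=\tilde O(H^2C/\epsilon)$ and $m=\tilde O(H^2K\log(|\Pi||\mathcal W|/\delta)/\epsilon)$ makes each term at most $\epsilon/2$. The number of episodes is $Km$. ∎

## Appendix B. Proofs of Section 5 (EQE)

**Proof of Lemma 3, first statement.** Fix $(h,k)$. Condition on the anchors, the training transitions of that layer, and the pairs $x$ in its validation transitions. These determine $u$, $I$ and $(v_q)$.

Suppose $Q^\star\in I$. Its validation residuals are conditionally independent and centered, and each lies in an interval of length 2. We have $\sum\omega^2\le A$ and $\tau^2\ge4\lambda\gamma A$, and (a) forces $A>0$. Hoeffding's inequality gives
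$$\Pr(T'\ge\tau)\le e^{-\tau^2/(2A)}\le e^{-2\lambda\gamma}\le\delta'.$$
A union bound over $(h,k)$ proves the statement.

**Second statement.** We first show that the true densities give a large feasible set $I$. We then show that every feasible choice has few false alarms.

*Step 1: the true densities refute many candidates.* Let $u_i$ and $v_q$ be the densities of $d_h^{\pi_i}$ and $d_h^{\pi_q}$ from Assumption 3. Let $t_q(x)$ be the first $i$ with $d_h^{\pi_i}(x)\ge d_h^{\pi_q}(x)$, or $2^B$ if there is none. Sampled points have $\mu_h(x)>0$, so on the data of anchor $i$,
$$\omega=\frac{d_h^{\pi_q}(x)}{d_h^{\pi_i}(x)}\mathbf 1\{t_q(x)=i\}.$$

Draw $q$ uniformly from $\mathcal U$, independently of the round. The event $t_q(x)\ge k$ says that $d_h^{\pi_q}(x)$ is the strict maximum of $k$ exchangeable values, so it has probability at most $1/k$. By Assumption 1,
$$\mathbb E\sum_xd_h^{\pi_q}(x)\mathbf 1\{t_q(x)\ge k\}\le C/k,\qquad 1\le k\le2^B.\tag{5}$$

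Condition on $q$ and the anchors, and let $p_{h,k}$ be the $d_h^{\pi_q}$-mass of $\{k\le t_q<2k\}$. Then:

- $(k/M)T$ has mean $\mathbb E_{d_h^{\pi_q}}[\Delta_q\mathbf 1\{k\le t_q<2k\}]$;
- its variance is at most $4kp_{h,k}/M$;
- $(k/M)A$ has mean $2p_{h,k}$.

Define
$$Z_q=V_q-J(\pi_q)-\sum_{h,k}\frac kM(T_{h,k}-2\tau_{h,k}).$$
By (2), (5) and the choice of parameters,
$$\mathbb E|Z_q|\le\frac{2HC}{2^B}+HB\Big(2\sqrt{C/M}+4\lambda C+\frac{2\gamma}M\Big)\le\frac\epsilon{50}.$$
Apply Markov's inequality twice. With probability at least $0.92$, at most a quarter of the candidates have $Z_q\ge\epsilon$.

On that event, at least a quarter of the candidates have $Z_q<\epsilon\le V_q-J(\pi_q)$. Each of them satisfies (a) for some $(h,k)$. So for one pair $(h,k)$, at least $2\beta|\mathcal U|$ candidates satisfy (a).

*Step 2: the true densities satisfy (b).* This is automatic if $\Lambda\ge k$, so suppose $k>\Lambda$. A point $x$ sampled from anchor $i\ge k$ is independent of the earlier anchors. Condition on $x$.

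Let $z$ be the largest number such that $d_h^{\pi_q}(x)\ge z$ for more than a $\Lambda/k$ fraction of the candidates. If some earlier anchor has occupancy at least $z$ at $x$, then positive weight requires $d_h^{\pi_q}(x)>z$. That holds for at most a $\Lambda/k$ fraction.

The probability that no earlier anchor has this property is at most $(1-\Lambda/k)^{k-1}\le e^{-\Lambda/2}$. There are $2MHB$ transitions in the round, so (b) holds at all of them with probability at least $0.95$.

By Steps 1 and 2, the maximizer has $|I|\ge2\beta|\mathcal U|$ for some $(h,k)$.

*Step 3: false alarms are rare.* Fix $(h,k)$. A *configuration* consists of $u$ and $k$ pairs $(q_l,v_l)\in\mathcal Q\times\mathcal W$. Call it *bad* if both of the following hold:

- every transition has positive weight for at most $D$ of the pairs;
- $T_l-T'_l\ge\tau_l$ for all $l$.

Fix a configuration. Within each anchor, match the training transitions with the validation transitions, and swap each matched pair independently with probability $1/2$. This preserves the law of the data. It also leaves the first condition and each $A_l$ unchanged.

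Condition on the data before swapping, and suppose the first condition holds. Put $G=\sum_l\omega_l\Delta_{q_l}$ and $\bar A=\sum_lA_l$. At each transition, $|G|\le2\sum_l\omega_l\le2D$. Thus $\sum_l(T_l-T'_l)$ is a Rademacher sum whose squared coefficients total at most $2\sum G^2\le8D\bar A$.

For the configuration to be bad, this sum must reach $\lambda k\bar A+\gamma$. That is impossible if $\bar A=0$. Otherwise it has probability at most
$$\exp\Big(-\frac{(\lambda k\bar A+\gamma)^2}{16D\bar A}\Big)\le\exp\Big(-\frac{k\lambda\gamma}{4D}\Big)=e^{-4k\iota}.$$
There are at most $(|\mathcal Q||\mathcal W|)^{3k}$ configurations. Hence, with probability at least $1-HB\delta'\ge0.95$, no pair $(h,k)$ has a bad configuration.

Now suppose that a feasible choice has a subset $I'\subseteq I$ of at least $\beta|\mathcal U|$ candidates with $T'<\tau$. Sample $k$ members of $I'$ with replacement, together with their functions $v_q$.

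By (b), the number of sampled pairs with positive weight at a given transition has mean at most $\Lambda/\beta=D/6$. By Chernoff's bound, it exceeds $D$ with probability at most $2^{-D}$. Since $2M\,2^{-D}<1$, some sample satisfies the first condition. By (a), it also satisfies the second, so it is a bad configuration.

The events of the three steps hold together with probability at least $0.82$. On their intersection, some $I$ has at least $2\beta|\mathcal U|$ members, of which fewer than $\beta|\mathcal U|$ are unmarked. ∎

**Proof of Theorem 4.** First use $O(\iota/\epsilon^2)$ initial states to obtain estimates $\hat V_q$ that are all accurate to within $\epsilon$, except with probability $\delta'$.

To *test a level* $L$, set $\mathcal U=\{q:\hat V_q\ge L\}$. Repeat the following at most $n_0=\lceil c_0(\beta^{-1}\log|\mathcal Q|+\log(1/\delta'))\rceil$ times.

1. If $\mathcal U$ is empty, report failure.
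2. Draw $q$ uniformly from $\mathcal U$. Estimate $J(\pi_q)$ to within $\epsilon$, with confidence $1-\delta'$. Return $\pi_q$ if the estimate is at least $L-3\epsilon$.
3. Otherwise perform one round.

Report failure if no policy has been returned at the end.

When all estimates are accurate, any returned policy has $J\ge L-4\epsilon$. We next show that the test returns a policy if $L\le J^\star-\epsilon$. In that case $Q^\star\in\mathcal U$ initially.

Consider one repetition. If more than half of the candidates have $V_q-J(\pi_q)<\epsilon$, then each of those has $J(\pi_q)>L-2\epsilon$, and step 2 returns with probability at least $1/3$. Otherwise Lemma 3 applies. So each repetition, with conditional probability at least $1/3$, either returns a policy or shrinks $|\mathcal U|$ by a factor $1-\beta$.

While $Q^\star$ survives, at most $\beta^{-1}\log|\mathcal Q|$ such shrinkages can occur. By Azuma's inequality and the first statement of Lemma 3, the test returns a policy except with probability $O(n_0HB\delta')$.

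Now bisect the interval $[0,2]$. After a success, raise the lower endpoint and store the returned policy. After a failure, lower the upper endpoint. Initially store any policy.

The stored policy has return at least the lower endpoint minus $4\epsilon$, and $J^\star$ is at most the upper endpoint plus $\epsilon$. After $O(\log(2/\epsilon))$ tests the endpoints are within $\epsilon$, so the stored policy is $6\epsilon$-optimal.

Choose $\delta'$ so that the total failure probability is at most $\delta$. The number of episodes is
$$O\big(n_0MB\log(2/\epsilon)\big)=\tilde O(H^4C\iota^2/\epsilon^2).$$
Rescaling $\epsilon$ completes the proof. ∎

## Appendix C. Proof of Section 6 (Lower Bound)

**Construction.** Let $\alpha=32\epsilon$, and let $N=2^b$ be the largest power of two with $1+3\alpha N\le C$. Then $N\ge C/(12\alpha)$, so $N$ is large when $\epsilon_0$ is small. Put $\rho=b+3$ and $\ell=\rho b$.

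Fix a basis $\xi_1,\dots,\xi_b$ of the field $\mathbb F_N$ over $\mathbb F_2$. For $t=(i-1)b+j$ with $i\in[\rho]$ and $j\in[b]$, let $f_t(c)=\xi_jc^i$. For a binary string $u$, let
$$P_u(c)=\sum_{t\le|u|}u_tf_t(c).$$
Distinct strings of equal length give distinct polynomials of degree at most $\rho$. These agree at no more than $\rho$ points.

An MDP in the family is specified by bits $Y_t(c,y)$, for $t\in[\ell]$, $c\in\mathbb F_N\setminus\{0\}$ and $y\in\mathbb F_N$. Its horizon is $H=\ell+2$.

- With probability $1-\alpha$, the first transition enters a chain of states with zero reward.
- Otherwise it enters $(c,0,z)$, where $c$ is uniform on the nonzero field elements and $z\sim\mathrm{Bernoulli}(1/4)$.
- At the $t$-th subsequent step, action $a\in\{0,1\}$ maps $(c,y,z)$ to $(c,y',z\oplus Y_t(c,y'))$, where $y'=y+af_t(c)$.
- After $\ell$ such steps, the reward is $z$. All earlier rewards are zero.

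For $\theta\in\{0,1\}^\ell$, policy $\pi_\theta$ plays $\theta_t$ at the $t$-th of these steps and action 0 elsewhere. Its return is
$$J(\pi_\theta)=\alpha\Big(\frac14+\frac1{2(N-1)}\sum_{c\ne0}\chi_\theta(c)\Big),\qquad \chi_\theta(c)=\bigoplus_{t=1}^\ell Y_t(c,P_{\theta_{1:t}}(c)).$$

**The assumptions hold.** Outside the zero-reward chain, each layer after the first has at most $4N(N-1)$ state-action pairs. Each has occupancy at most $3\alpha/(4(N-1))$. So the coverability is at most $1+3\alpha N\le C$.

Now fix $\theta,\theta'$ and a layer. If the two policies have played the same prefix, their state occupancies coincide, and their ratio is determined by $\theta,\theta'$.

Otherwise, they share at most $\rho$ pairs $(c,y)$. At each shared pair, two parity bits determine the ratio. Elsewhere the ratio is determined by $\theta,\theta'$, because both values of $z$ always have positive probability. Hence a single class of size at most $H4^{\ell+\rho}$ satisfies Assumption 2 for every $Y$, under any fixed convention for $0/0$.

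**A planted policy.** Under $\mathbb P_0$, let $\theta^\star$ and $Y$ be independent and uniform. Let $\mathbb P_1$ be $\mathbb P_0$ conditioned on $\chi_{\theta^\star}\equiv1$. For every value of $\theta^\star$, this event has probability $2^{-(N-1)}$.

Fix $\theta^\star$ and $\theta\ne\theta^\star$. For all but at most $\rho$ values of $c$, the final bit in $\chi_\theta(c)$ does not occur in the conditioning. Those values of $\chi_\theta(c)$ are independent fair bits under $\mathbb P_1$.

By Hoeffding's inequality and a union bound, with probability $1-2^\ell e^{-\Omega(N)}=1-o(1)$, every $\theta\ne\theta^\star$ has average parity at most $3/4$. Then $\pi_{\theta^\star}$ beats every other policy in $\Pi$ by at least $\alpha/8=4\epsilon$.

On this event, an $\epsilon$-optimal proper output puts mass at least $3/4$ on $\theta^\star$. Likewise, $\epsilon$-accurate estimates of all returns are maximized at $\theta^\star$. In either task, success therefore yields a correct guess $\hat\theta$ of $\theta^\star$.

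**The planted policy cannot be found.** Suppose the learner uses at most $N(N-1)/(8\alpha)$ episodes. Include in its transcript its internal randomness and every bit $Y_t(c,y)$ that it encounters.

Each $c$ is drawn at most $N/8$ times in expectation. So, with probability at least $1-N(e/4)^{N/2}$, no $c$ is drawn more than $N/2$ times.

Let $\mathcal E$ be the event that, for every $c$, some bit in $\chi_{\theta^\star}(c)$ has not been encountered. Under $\mathbb P_0$, the string $\theta^\star$ is independent of the transcript. For fixed $c\ne0$, the values $P_{\theta^\star_{1:ib}}(c)$, $i\in[\rho]$, are independent and uniform on $\mathbb F_N$.

If $c$ was drawn at most $N/2$ times, then all $\rho$ corresponding bits were encountered with probability at most $2^{-\rho}$. Hence
$$\mathbb P_0(\mathcal E)\ge1-N2^{-\rho}-o(1)=\tfrac78-o(1).$$

Under $\mathbb P_0$, given the transcript and $\theta^\star$, the bits not encountered are independent and uniform. On $\mathcal E$, the conditional probability of $\chi_{\theta^\star}\equiv1$ is thus exactly $2^{-(N-1)}$. By Bayes' rule, the joint laws of the transcript and $\theta^\star$ under $\mathbb P_0$ and $\mathbb P_1$ agree on $\mathcal E$. Consequently,
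$$\mathbb P_1(\hat\theta\ne\theta^\star)\ge\mathbb P_0(\mathcal E)-\mathbb P_0(\hat\theta=\theta^\star)\ge\tfrac78-o(1).$$

For large $N$, the learner fails with probability at least $3/4$ under $\mathbb P_1$, and hence on some member of the family. Finally, $N(N-1)/(8\alpha)=\Omega(C^2/\epsilon^3)$. ∎
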